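# The Price of Stochastic Updates in Distributed Conic Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous operation and packet loss are commonly modelled by updating a random subset of the blocks of a fixed-point iteration. We show that this costs only a constant factor. For every nonexpansive operator, an averaged iteration that updates each block with probability $p$ needs $\Theta(1/p)$ times as many steps as the synchronous iteration to halve the distance to the solution set. The constants depend only on the averaging parameter, whereas the usual analysis squares the number of steps. We apply the comparison to the generalised primal-dual method of multipliers (GPDMM). Suppose the objective is strongly convex and the dual grows quadratically, with condition number $\kappa$. Then averaged stochastic GPDMM with a suitable constant penalty needs $O(p^{-1}\sqrt{\kappa}\log(1/\epsilon))$ iterations, for arbitrary closed convex cones and arbitrary update probabilities of at least $p$. No distributed method has a better order of convergence. We also obtain accelerated rates without quadratic growth and, using one extra local variable per link, without strong convexity.

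## I. Introduction

Networks of sensors and computing devices often have to solve an optimisation problem whose data is spread over the nodes. Such networks rarely have a common clock, and some of their messages are lost. It is therefore important to know how much speed an algorithm loses under these conditions.

The primal-dual method of multipliers (PDMM) [1], [2] suits this setting because every update needs only a single one-way message. Heusdens and Zhang extended it to inequality constraints [3] and then, under the name GPDMM [4], to problems over a graph $G=(\mathcal V,\mathcal E)$ of the form

$$
\begin{array}{ll}\text{minimise} & f(x)=\sum_{i\in\mathcal V}f_i(x_i)\\[1mm] \text{subject to} & (\forall\{i,j\}\in\mathcal E)\quad A_{ij}x_i+A_{ji}x_j-b_{ij}\in K_{ij},\end{array}\tag{1}
$$

where the $K_{ij}$ are closed convex cones. They establish convergence without a rate. In their experiments, the synchronous and asynchronous versions converge at about the same speed.

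Existing theory does not explain this observation. Random block updates of an averaged operator converge almost surely [5], [6]. Linear rates are known for contractions [7], [8], under metric subregularity [9], and locally for relaxed ADMM over lossy networks [10]. The global bounds rest on the progress made in a single step, which can be very pessimistic. If the synchronous iteration halves the error in $\tau$ steps, a single-step argument guarantees only $O(\tau^2/p)$ stochastic steps. This is exactly the difference between an accelerated and a non-accelerated rate.

Accelerated rates have been obtained in other ways. For synchronous splitting they follow from strong convexity of the dual [11], which the lifted dual of PDMM generally lacks. They have also been reported for synchronous consensus ADMM [12], [13]. The methods of [14]–[16] use momentum in synchronous rounds. Accelerated randomised methods use a global iteration counter [17] or a common clock [18], and recent stochastic primal-dual methods use global restarts [19].

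### A. Main contribution

Our main result, Theorem 1, shows that the stochastic and synchronous iterations of any nonexpansive operator are equally fast up to a constant factor, provided all blocks have the same update probability. It needs no contraction property, error bound or linearity. The updates within an iteration may be arbitrarily correlated.

For unequal probabilities this statement is false in general. We show that GPDMM nevertheless keeps an accelerated rate (Theorem 2), and that this rate is optimal among all distributed methods (Proposition 1). Theorem 3 treats objectives that are not strongly convex.

Several ingredients have precedents. The weighted norm and the supermartingale property are from [5], [6]. The main proof uses a dichotomy: either a perturbed trajectory has dissipated much energy, or it is still close to the unperturbed one. This idea is familiar from the study of diffusion in fluid flows [20]. Earlier iterates serve as comparison points in the analysis of stochastic gradient descent [21], and ergodic averages are combined with growth conditions in restart schemes [22].

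### B. Organisation of the paper

Section II fixes notation and the update model, and Section III recalls GPDMM. Section IV compares stochastic and synchronous iterations. Section V derives the rate of GPDMM and the lower bound. Section VI removes strong convexity. Applications are given in Section VII and conclusions in Section VIII.

## II. Preliminaries

### A. Notations and functional properties

All spaces are finite-dimensional real Hilbert spaces. We write $P_M$ for the projection onto a closed convex set $M$, $\iota_M$ for its indicator function, and $K^\circ$ for the polar of a cone $K$.

Let $T$ be a nonexpansive operator on a finite direct sum $\bar{\mathcal G}=\bigoplus_e\mathcal G_e$, with $\operatorname{fix}T\ne\emptyset$. We put $F=I-T$ and $\delta(z)=\operatorname{dist}(z,\operatorname{fix}T)$. Nonexpansiveness is equivalent to

$$2\langle Fz-Fz',z-z'\rangle\ge\|Fz-Fz'\|^2.\tag{2}$$

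Let $\varphi$ be convex with a $q$-Lipschitz gradient and $\min\varphi=\varphi(\lambda^*)=0$. Then

$$\|\nabla\varphi(\lambda)\|^2\le q\langle\nabla\varphi(\lambda),\lambda-\lambda^*\rangle,\qquad \varphi(v)\le2\varphi(\lambda)+q\|v-\lambda\|^2.\tag{3}$$

The first inequality is the Baillon–Haddad theorem [23]. The second follows from the descent lemma and $\|\nabla\varphi\|^2\le2q\varphi$.

### B. Synchronous, stochastic and mean iterations

Fix $\alpha\in(0,1)$. The *synchronous iteration* applies $T_\alpha=I-\alpha F$ repeatedly.

Let $\chi^{(k)}=(\chi^{(k)}_e)_e$, $k\in\mathbb N$, be i.i.d. random vectors with entries in $\{0,1\}$, and let $p_e=\Pr(\chi_e^{(k)}=1)>0$. The entries of one vector need not be independent. The *stochastic iteration* is

$$Z_e^{(k+1)}=Z_e^{(k)}-\alpha\chi_e^{(k)}(FZ^{(k)})_e,\qquad Z^{(0)}=z.\tag{4}$$

This is the model of [4], with averaging. We let $\mathcal A_k$ be the $\sigma$-algebra generated by $\chi^{(0)},\dots,\chi^{(k-1)}$.

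Let $\Pi$ multiply block $e$ by $p_e$. The *mean iteration* is the deterministic sequence $\bar z^{(k)}=\bar T^kz$, where $\bar T=I-\alpha\Pi F$. We use the norms

$$\|u\|_{\mathcal P}^2=\sum_ep_e^{-1}\|u_e\|^2,\qquad |u|_\alpha^2=\sum_e(1-\alpha p_e)\|u_e\|^2,$$

and write $\delta_{\mathcal P}$ for the distance to $\operatorname{fix}T$ in the first of them. With $p=\min_ep_e$ and $h=\max_ep_e/p$,

$$p\|u\|_{\mathcal P}^2\le\|u\|^2\le hp\|u\|_{\mathcal P}^2.\tag{5}$$

## III. Problem Setting

Consider (1) with closed, proper and convex $f_i$, which may include indicator functions of local constraints. We abbreviate the edge constraints as $Ax-b\in K$. The blocks are the directed edges $e=i|j$. Following [4], put $(Cx)_{i|j}=A_{ij}x_i$ and $d_{i|j}=\frac12b_{ij}$. The lifted dual problem is to minimise

$$D(\lambda)=f^*(-C^*\lambda)+\langle\lambda,d\rangle\quad\text{over}\quad M=\{\lambda\mid\lambda_{i|j}=\lambda_{j|i}\in K_{ij}^\circ\}.$$

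For a penalty $c>0$, the GPDMM operator $T$ is defined by

$$
\begin{aligned}
x&\in\arg\min_{x}\Big(f(x)+\langle z,Cx\rangle+\tfrac c2\|Cx-d\|^2\Big),\\
\lambda&=z+c(Cx-d),\qquad y=2\lambda-z,\\
v&=P_My,\qquad Tz=2v-y.
\end{aligned}\tag{6}
$$

We assume that the minimum is attained, which is automatic for strongly convex $f$. The operator $T$ is a composition of two reflected resolvents and hence nonexpansive. Note that $Fz=2(\lambda-v)$.

The minimisation in (6) separates over the nodes, and $(Tz)_{i|j}=P_{K_{ij}^\circ}(y_{i|j}+y_{j|i})-y_{i|j}$ [4]. Node $i$ can therefore update $z_{i|j}$ whenever it receives $y_{j|i}$. We call (4) with this operator *stochastic GPDMM*, and write $X^{(k)}$ for the primal variable belonging to $Z^{(k)}$.

## IV. Comparison of Stochastic and Synchronous Iterations

In this section $T$ is any nonexpansive operator with a fixed point. Fix the probabilities $(p_e)$, a starting point $z$ and a horizon $N$. We call a sequence $Y$ *admissible* if it is the mean iteration from $z$, or a stochastic iteration from $z$ with these probabilities and any joint law. Define its final error and accumulated residual by

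$$\rho(Y)^2=\mathbb E\,\delta_{\mathcal P}(Y^{(N)})^2,\qquad S(Y)^2=\sum_{k<N}\mathbb E\,|FY^{(k)}|_\alpha^2.$$

The key observation is that $S(Y)$ bounds both the progress of $Y$ from below and its deviation from the mean iteration from above.

**Lemma 1.** *For admissible $Y$, the sequence $\delta_{\mathcal P}(Y^{(k)})^2$ is a supermartingale, and*

$$\alpha(1-\alpha)S(Y)^2\le\delta_{\mathcal P}(z)^2-\rho(Y)^2,\tag{7}$$

$$|\rho(Y)-\rho(\bar z)|\le\alpha S(Y),\qquad|S(Y)-S(\bar z)|\le\sqrt\alpha\,S(Y).\tag{8}$$

*Proof.* Expanding the square and using (2) gives

$$\|\bar Tu-\bar Tu'\|_{\mathcal P}^2\le\|u-u'\|_{\mathcal P}^2-\alpha|Fu-Fu'|_\alpha^2.$$

Given $\mathcal A_k$, the difference $Y^{(k+1)}-\bar TY^{(k)}$ has mean zero. Its expected squared $\mathcal P$-norm is at most

$$\alpha^2\sum_e(1-p_e)\|(FY^{(k)})_e\|^2\le\alpha^2|FY^{(k)}|_\alpha^2.$$

Hence, for every $\mathcal A_k$-measurable $u$,

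$$\mathbb E\big(\|Y^{(k+1)}-\bar Tu\|_{\mathcal P}^2\mid\mathcal A_k\big)\le\|Y^{(k)}-u\|_{\mathcal P}^2-\alpha|FY^{(k)}-Fu|_\alpha^2+\alpha^2|FY^{(k)}|_\alpha^2.$$

First let $u$ be the fixed point nearest to $Y^{(k)}$ in the $\mathcal P$-norm. This gives the supermartingale property and, after summation, (7). Next let $u=\bar z^{(k)}$. Summation gives

$$\mathbb E\|Y^{(N)}-\bar z^{(N)}\|_{\mathcal P}^2+\alpha\sum_{k<N}\mathbb E|FY^{(k)}-F\bar z^{(k)}|_\alpha^2\le\alpha^2S(Y)^2.$$

Since $\delta_{\mathcal P}$ is 1-Lipschitz, both parts of (8) follow from Minkowski's inequality. ∎

From here on, $\gamma=(1-\alpha)^3/25$.

**Lemma 2.** *Any two admissible sequences $Y$ and $Y'$ satisfy*

$$\delta_{\mathcal P}(z)^2-\rho(Y)^2\ge\gamma\big(\delta_{\mathcal P}(z)-\rho(Y')\big)^2.$$

*Proof.* Denote the left-hand side by $s^2$, with $s\ge0$. By (8), $(1-\sqrt\alpha)S(Y')\le S(\bar z)\le(1+\sqrt\alpha)S(Y)$. Therefore

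$$S(Y)+S(Y')\le\frac{2S(Y)}{1-\sqrt\alpha}\le\frac{4S(Y)}{1-\alpha}.$$

Using (8) again and then (7),

$$\rho(Y)-\rho(Y')\le\alpha\big(S(Y)+S(Y')\big)\le4(1-\alpha)^{-3/2}s.$$

We also have $\delta_{\mathcal P}(z)-\rho(Y)\le s$. Adding the two bounds gives $0\le\delta_{\mathcal P}(z)-\rho(Y')\le5(1-\alpha)^{-3/2}s$. ∎

Let the *halving time* $\tau_{\rm syn}$ be the least $k$ such that $\delta(T_\alpha^kz)\le\frac12\delta(z)$ for all $z$. Let $\tau_{\rm sto}$ be the least $k$ such that $\mathbb E\,\delta(Z^{(k)})^2\le\frac14\delta(z)^2$ for all $z$. Either may be infinite.

**Theorem 1.** *Let $T$ be nonexpansive with $\operatorname{fix}T\ne\emptyset$, and let $p_e=p$ for all $e$.*

*(i) For every starting point $z$ and every $m\in\mathbb N$,*

$$\delta(z)^2-\mathbb E\,\delta\big(Z^{(\lceil m/p\rceil)}\big)^2\ge\frac\gamma{16}\big(\delta(z)-\delta(T_\alpha^mz)\big)^2.$$

*(ii) There is a constant $\Gamma$, depending only on $\alpha$, such that*

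$$\Gamma^{-1}\tau_{\rm syn}\le p\,\tau_{\rm sto}\le\Gamma\,\tau_{\rm syn}.$$

*Proof.* Here $\delta_{\mathcal P}=\delta/\sqrt p$, so Lemma 2 holds with $\delta$ in place of $\delta_{\mathcal P}$. Let $Z'$ be the admissible sequence that updates all blocks with probability $p$ and none otherwise. Then $Z'^{(N)}=T_\alpha^\ell z$, where $\ell$ is binomial with parameters $N$ and $p$. The numbers $\delta_j=\delta(T_\alpha^jz)$ are nonincreasing in $j$. We may assume $\delta_0>0$.

(i) Let $N=\lceil m/p\rceil$. Every median of $\ell$ is at least $\lfloor Np\rfloor\ge m$ [24], so $\mathbb E\delta_\ell^2\le\frac12(\delta_0^2+\delta_m^2)$. Consequently

$$\delta_0-(\mathbb E\delta_\ell^2)^{1/2}\ge\frac{\delta_0^2-\delta_m^2}{4\delta_0}\ge\frac{\delta_0-\delta_m}4.$$

Now apply Lemma 2 with $Y=Z$ and $Y'=Z'$.

(ii) Suppose $\tau_{\rm syn}$ is finite. By (i) and the Markov property, every $\lceil\tau_{\rm syn}/p\rceil$ stochastic steps multiply $\mathbb E\delta^2$ by at most $1-\gamma/64$. This gives the upper bound.

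Conversely, suppose $N=\tau_{\rm sto}$ is finite. Lemma 2 with $Y=Z'$ and $Y'=Z$ gives $\mathbb E\delta_\ell^2\le(1-\gamma/4)\delta_0^2$. For $m=\lfloor8pN/\gamma\rfloor$, Markov's inequality gives $\Pr(\ell>m)\le\gamma/8$. Thus $(1-\gamma/8)\delta_m^2\le(1-\gamma/4)\delta_0^2$, and so $\delta_m^2\le(1-\gamma/8)\delta_0^2$. This holds for every $z$, and therefore $\tau_{\rm syn}\le\lceil12/\gamma\rceil m$. ∎

**Remark 1.** For comparison, a finite halving time implies the error bound $\frac12\delta(z)\le\|z-T_\alpha^{\tau_{\rm syn}}z\|\le\alpha\tau_{\rm syn}\|Fz\|$. Inserting this into (7) with $N=1$ is the usual single-step analysis. It gives only $p\,\tau_{\rm sto}=O(\tau_{\rm syn}^2)$.

For unequal probabilities the square can really occur.

**Example 1.** Take two blocks, each identified with $\mathbb C$. For $0<\sigma\le1/13$ let

$$F=(\mathrm i\sigma+13\sigma^2)\begin{pmatrix}1&0\\0&2\end{pmatrix}+\sigma\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

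Since $\|F\|\le5\sigma$ and $\operatorname{Re}\langle Fz,z\rangle\ge13\sigma^2\|z\|^2$, inequality (2) holds and $\operatorname{fix}T=\{0\}$.

As $\sigma\to0$, $F/\sigma$ tends to a matrix $F_0$ whose eigenvalues have positive real part. Indeed, an eigenvector with an imaginary eigenvalue would be a multiple of $(1,-1)$ and also an eigenvector of $\operatorname{diag}(1,2)$. Since $T_\alpha^{\lfloor t/\sigma\rfloor}\to e^{-\alpha tF_0}$, Theorem 1 gives $\tau_{\rm sto}=O(1/\sigma)$ for $p_1=p_2=\frac12$.

Now raise $p_1$ to $1$. Then $(1,-1)$ is an eigenvector of $\bar T$, with an eigenvalue of modulus at least $1-13\sigma^2$. Lemma 2 with $Y=\bar z$, $Y'=Z$ and $N=\tau_{\rm sto}$ gives $26\sigma^2\tau_{\rm sto}\ge\gamma(1-2^{-1/2})^2$. Updating one block more often has squared the halving time.

For general probabilities we therefore work with the mean iteration. The next lemma also accommodates local and sublinear estimates.

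**Lemma 3.** *Let $\theta\in(0,1]$, $\omega_0\ge0$, $R_0\in(0,\infty]$ and $N\ge1$. Suppose that*

$$\delta_{\mathcal P}(\bar T^Nu)\le(1-\theta)\delta_{\mathcal P}(u)+\omega_0\quad\text{whenever }\delta_{\mathcal P}(u)\le R_0.$$

*Then the event $\Omega_0=\{\sup_k\delta_{\mathcal P}(Z^{(k)})\le R_0\}$ has probability at least $1-\delta_{\mathcal P}(z)^2/R_0^2$, and*

$$\mathbb E\big(\delta_{\mathcal P}(Z^{(k)})^2\,1_{\Omega_0}\big)\le\Big(1-\frac{\gamma\theta^2}2\Big)^{\lfloor k/N\rfloor}\delta_{\mathcal P}(z)^2+\frac{2\omega_0^2}{\theta^2}.$$

*Proof.* The first claim is the maximal inequality for nonnegative supermartingales.

Let $V_j=\delta_{\mathcal P}(Z^{(jN)})^2$. We apply Lemma 2 with $Y'$ the mean iteration, together with $\max(a-b,0)^2\ge a^2/2-b^2$ for $a,b\ge0$. This gives

$$\mathbb E(V_{j+1}\mid\mathcal A_{jN})\le(1-\gamma\theta^2/2)V_j+\gamma\omega_0^2\quad\text{on }\{V_j\le R_0^2\}.$$

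The events $B_j=\{V_i\le R_0^2\text{ for all }i<j\}$ are decreasing and contain $\Omega_0$, and $B_{j+1}\in\mathcal A_{jN}$. Hence the numbers $\mathbb E(V_j1_{B_j})$ obey the same recursion. Solving it proves the claim for $k=jN$. The supermartingale property on $B_j$ extends it to $k\ge jN$. ∎

## V. Convergence Rate of the GPDMM Algorithm

Let $f$ be $\mu$-strongly convex, so that $\nabla D$ is $L$-Lipschitz for any $L\ge\|C\|^2/\mu$. Assume that $\Lambda=\arg\min_MD$ is nonempty, and let $D_{\min}$ be the minimum value. Every $\lambda^*\in\Lambda$ yields the unique primal solution $x^*=\nabla f^*(-C^*\lambda^*)$. Hence $\nabla D$ has the constant value $g=d-Cx^*$ on $\Lambda$. The variables in (6) satisfy

$$\nabla D(\lambda)=d-Cx,\qquad z=\lambda+c\nabla D(\lambda),\qquad\operatorname{fix}T=\Lambda+cg.\tag{9}$$

The distance $\delta(z)$ controls the primal error. Indeed, $z-(\lambda^*+cg)$ is the sum of $\lambda-\lambda^*$ and $cC(x^*-x)$. By strong convexity, the scalar product of these two vectors is at least $c\mu\|x-x^*\|^2$. Therefore

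$$4c\mu\|x-x^*\|^2\le\delta(z)^2,\qquad c\|C(x-x^*)\|\le\delta(z).\tag{10}$$

We describe the conditioning of the problem by constants $\nu>0$, $\omega\ge0$ and $R\in(0,\infty]$ such that

$$\operatorname{dist}(\lambda,\Lambda)^2\le\frac2\nu\big(D(\lambda)-D_{\min}\big)+\omega^2\quad\text{for all }\lambda\in M\text{ with }\operatorname{dist}(\lambda,\Lambda)\le R.\tag{11}$$

The case $\omega=0$, $R=\infty$ is quadratic growth. The multipliers need not be unique.

### A. Upper bound

**Theorem 2.** *Assume (11), let $c>0$, and put $q=\max\{1,cL,1/(c\nu)\}$. There is a constant $\gamma_1>0$, depending only on $\alpha$, with the following property. For all cones and all update probabilities, stochastic GPDMM satisfies*

$$\mathbb E\big(\delta(Z^{(k)})^2\,1_{\Omega_0}\big)\le2h\,e^{-\gamma_1pk/q}\,\delta(z)^2+200h\,\omega^2,$$

*where the event $\Omega_0$ does not depend on $k$ and $\Pr(\Omega_0)\ge1-h\,\delta(z)^2/R^2$.*

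*In particular, under quadratic growth with $\kappa=L/\nu\ge1$, the choice $c=(L\nu)^{-1/2}$ gives*

$$\mathbb E\|X^{(k)}-x^*\|^2\le\frac{h\,\delta(z)^2}{2c\mu}\exp\Big(-\frac{\gamma_1pk}{\sqrt\kappa}\Big).\tag{12}$$

By Lemma 3, it suffices to study the mean iteration. We show that it either loses a fixed part of its error, or ends close to its own time average, which in turn is close to a solution.

**Lemma 4.** *Let $Q=q+(1-\alpha)^{-1}$ and $N=\lceil16Q/(\alpha p)\rceil$. If $\delta_{\mathcal P}(z)\le R/\sqrt{hp}$, then*

$$\delta_{\mathcal P}(\bar T^Nz)\le\tfrac9{10}\,\delta_{\mathcal P}(z)+\omega/\sqrt p.$$

*Proof.* In this proof subscripts denote time, and sums without limits run from $0$ to $N-1$. Put $z_k=\bar T^kz$ and $\delta_k=\delta_{\mathcal P}(z_k)$, and let $\eta=Q/(\alpha pN)\le1/16$. Choose $\lambda^*\in\Lambda$ with $\|z-cg-\lambda^*\|_{\mathcal P}=\delta_0$, and define

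$$\varphi(\lambda)=c\big(D(\lambda)-D_{\min}-\langle g,\lambda-\lambda^*\rangle\big),\qquad\psi(v)=c\langle g,v-\lambda^*\rangle+\iota_M(v).$$

Both functions are convex, nonnegative and zero at $\lambda^*$. The gradient of $\varphi$ is $q$-Lipschitz, and $\varphi+\psi=c(D-D_{\min})$ on $M$.

Let $\lambda_k,y_k,v_k$ be the variables (6) belonging to $z_k$, and set

$$w_k=z_k-cg,\qquad r_k=\lambda_k-v_k,\qquad u_k=\nabla\varphi(\lambda_k),\qquad n_k=r_k-u_k.$$

By (9), the vector $y_k-v_k$, which is normal to $M$ at $v_k$, equals $n_k-cg$. We thus have

$$w_k=\lambda_k+u_k,\qquad n_k\in\partial\psi(v_k),\qquad w_{k+1}=w_k-2\alpha\Pi r_k.\tag{13}$$

For any point $\xi$, the relations $r_k=u_k+n_k$ and $w_k=v_k+r_k+u_k$ give

$$\langle r_k,w_k-\xi\rangle=\|r_k\|^2+\langle u_k,\lambda_k-\xi\rangle+\langle n_k,v_k-\xi\rangle.$$

Since $\|\Pi r_k\|_{\mathcal P}\le\|r_k\|$, it follows that

$$\|w_{k+1}-\xi\|_{\mathcal P}^2\le\|w_k-\xi\|_{\mathcal P}^2-4\alpha\big((1-\alpha)\|r_k\|^2+\langle u_k,\lambda_k-\xi\rangle+\langle n_k,v_k-\xi\rangle\big).\tag{14}$$

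*Step 1: dissipation.* Let $a_k=\varphi(\lambda_k)+\psi(v_k)\ge0$ and $m_k=\langle u_k,\lambda_k-\lambda^*\rangle+\langle n_k,v_k-\lambda^*\rangle$. Convexity and (3) give $m_k\ge a_k$ and $m_k\ge\|u_k\|^2/q$. Taking $\xi=\lambda^*$ in (14), we obtain $\|w_k-\lambda^*\|_{\mathcal P}\le\delta_0$ for all $k$, and

$$\Delta:=4\alpha\sum_k\big((1-\alpha)\|r_k\|^2+m_k\big)\le\delta_0^2-\delta_N^2.\tag{15}$$

By the Cauchy–Schwarz inequality, $\|n_k\|^2\le Q\big((1-\alpha)\|r_k\|^2+\|u_k\|^2/q\big)$. Together with (5), this gives

$$4\alpha\sum_ka_k\le\Delta,\qquad\frac1N\sum_k\|u_k\|_{\mathcal P}^2\le\frac{\eta\Delta}4,\qquad\frac1N\sum_k\|n_k\|_{\mathcal P}^2\le\frac{\eta\Delta}4.\tag{16}$$

*Step 2: the last iterate is close to the average.* Fix $s<N$. The subgradient inequalities for $\varphi$ and $\psi$ give

$$\langle u_k,\lambda_k-\lambda_s\rangle+\langle n_k,v_k-\lambda_s\rangle\ge a_k-a_s-\langle n_k,r_s\rangle.$$

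We take $\xi=\lambda_s$ in (14) and sum over $s\le k<N$:

$$\|w_N-\lambda_s\|_{\mathcal P}^2\le\|u_s\|_{\mathcal P}^2+4\alpha Na_s+4\alpha\sum_{k=s}^{N-1}\langle n_k,r_s\rangle.$$

Now average over $s$. By (13), $2\alpha\sum_{s\le k}r_s=\Pi^{-1}(w_0-w_{k+1})$. The average of the last term is therefore

$$\frac2N\sum_k\langle n_k,w_0-w_{k+1}\rangle_{\mathcal P}\le\frac{4\delta_0}N\sum_k\|n_k\|_{\mathcal P}\le2\delta_0\sqrt{\eta\Delta}.$$

Let $\hat\lambda,\hat v,\hat r$ be the averages of $\lambda_k,v_k,r_k$ over $k<N$. Convexity and (16) yield

$$\|w_N-\hat\lambda\|_{\mathcal P}^2\le(1+\eta/4)\Delta+2\delta_0\sqrt{\eta\Delta}.\tag{17}$$

*Step 3: the average is close to $\Lambda$.* We have $\hat\lambda-\hat v=\hat r=\Pi^{-1}(w_0-w_N)/(2\alpha N)$. Since $Q\ge2$,

$$\|\hat r\|\le\frac{\delta_0}{\alpha\sqrt p\,N},\qquad\|\hat\lambda-\hat v\|_{\mathcal P}\le\frac{\delta_0}{\alpha pN}\le\frac{\eta\delta_0}2.\tag{18}$$

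By (3), convexity and (16),

$$\varphi(\hat v)+\psi(\hat v)\le2\varphi(\hat\lambda)+\psi(\hat v)+q\|\hat r\|^2\le\frac\Delta{2\alpha N}+\frac{q\delta_0^2}{\alpha^2pN^2}.$$

The map $z\mapsto v$ in (6) is nonexpansive, so $\|v_k-\lambda^*\|\le\|w_k-\lambda^*\|\le\sqrt{hp}\,\delta_0\le R$. Thus (11) applies to $\hat v\in M$. Using $1/(c\nu)\le q$ and (5), we find

$$\min_{\lambda\in\Lambda}\|\hat v-\lambda\|_{\mathcal P}^2\le\eta\Delta+2\eta^2\delta_0^2+\omega^2/p.\tag{19}$$

*Step 4: conclusion.* If $\Delta\ge\delta_0^2/4$, then (15) gives $\delta_N\le\frac{\sqrt3}2\delta_0\le\frac9{10}\delta_0$. Otherwise (17)–(19), the triangle inequality and $\eta\le1/16$ give

$$\delta_N\le(0.710+0.032+0.154)\,\delta_0+\omega/\sqrt p\le\tfrac9{10}\delta_0+\omega/\sqrt p.\qquad∎$$

*Proof of Theorem 2.* Apply Lemma 3 with $\theta=1/10$, $\omega_0=\omega/\sqrt p$ and $R_0=R/\sqrt{hp}$, and convert the norms using (5). Since $N\le34q/(\alpha(1-\alpha)p)$, we have

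$$(1-\gamma/200)^{\lfloor k/N\rfloor}\le2e^{-\gamma_1pk/q}\quad\text{with}\quad\gamma_1=\gamma\alpha(1-\alpha)/6800.$$

For $c=(L\nu)^{-1/2}$ we have $q=\sqrt\kappa$, and (12) follows from (10). ∎

**Remark 2.** Averaging slows down the experiments in [4], but Theorem 2 fails without it. Take two nodes with $f_i(x_i)=x_i^2/2$ and the constraint $\epsilon(x_1+x_2)+2\ge0$, where $0<\epsilon<1$. We may take $c=L=\nu=1$, $\omega=0$ and $R=2$, so that $q=1$. For $\alpha=1$ and $\delta(z)\le1$, each update multiplies the error in its block by $-(1-\epsilon^2)/(1+\epsilon^2)$. Convergence is then arbitrarily slow as $\epsilon\to0$.

### B. Lower bound

By a *distributed method* we mean any procedure in which $f_i$ is initially known only to node $i$, and in which information travels at most one edge per iteration. It can pass from $j$ to $i$ only when $\chi_{i|j}^{(k)}=1$. Message sizes and local computation are unrestricted, and a global clock is allowed.

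**Proposition 1.** *Let $\kappa\ge64$ and $k\in\mathbb N$. There are two problems (1) on a path, with $K_{ij}=\mathbb R_+$ and quadratic growth with $L/\nu=\kappa$, that have the following property. For every update law with $p_e=p$, the output $\hat X$ of any distributed method after $k$ iterations satisfies, on one of the two problems,*

$$\mathbb E\|\hat X-x^*\|^2\ge\frac1{80}\Big(1-\frac{4p}{\sqrt\kappa}\Big)^k\|x^*\|^2.$$

*Proof.* Let $t=1-2/\sqrt\kappa$ and take the nodes $0,\dots,2k+1$. Put $f_0(x_0)=\frac12(x_0-a)^2$ with $a\in\{1,2\}$, and $f_i(x_i)=\frac12x_i^2$ for $i\ge1$. Impose the constraints $x_{i+1}-tx_i\ge0$.

Then $\|C\|^2\le2$ and $\|A^*\lambda\|\ge(1-t)\|\lambda\|$. Lifting doubles squared norms, so we may take $L=2$ and $\nu=(1-t)^2/2$, which gives $L/\nu=\kappa$. The solution is $x^*=a\xi$, where $\xi_i=t^i/\sum_jt^{2j}$.

Let $\ell$ be the farthest node that information from node $0$ can have reached. It advances with probability $p$ in each iteration, so it is binomial with parameters $k$ and $p$. Run both problems with the same randomness. A node $i>\ell$ gives the same output in both runs, so its two squared errors sum to at least $\xi_i^2/2$.

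Since $\ell\le k$, we have $\sum_{i>\ell}\xi_i^2\ge\frac12t^{2\ell+2}\|\xi\|^2$. The two mean squared errors therefore sum to at least

$$\tfrac14t^2\big(1-p(1-t^2)\big)^k\|\xi\|^2\ge\tfrac1{16}\big(1-4p/\sqrt\kappa\big)^k\|\xi\|^2.$$

The squared norms of the two solutions sum to $5\|\xi\|^2$, which proves the claim. ∎

The exponent in (12) is thus optimal up to a constant factor.

## VI. Objective Functions Without Strong Convexity

Theorem 2 does not cover linear objectives. The natural hypothesis in that case is an error bound

$$\delta(z)\le\kappa_T\|Fz\|\quad\text{whenever }\delta(z)\le R,\tag{20}$$

with $\kappa_T\ge1$. For linear and convex quadratic programs $T$ is piecewise affine, and such a bound holds for every finite $R$ [25].

Under (20), even the synchronous iteration may need of the order of $\kappa_T^2$ steps, as a rotation through a small angle shows. Synchronous restarts reduce this to $\kappa_T$ [22]. We obtain the same order without restarts by coupling each variable to a slowly moving copy. This is a known device for damping saddle-point dynamics [26].

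Put $\beta=1/\kappa_T$. Next to each $z_e$, store a variable $a_e$, initially equal to $z_e$. Whenever $\chi_e^{(k)}=1$, perform the simultaneous updates

$$z_e\leftarrow z_e+\tfrac\alpha2\big((Tz)_e-z_e+\beta(a_e-z_e)\big),\qquad a_e\leftarrow a_e+\tfrac{\alpha\beta}2(z_e-a_e).\tag{21}$$

No additional messages are needed.

**Theorem 3.** *Let $T$ be nonexpansive with a fixed point, assume (20), and let $p_e=p$ for all $e$. There is a constant $\gamma_2>0$, depending only on $\alpha$, such that the iterates (21) satisfy*

$$\mathbb E\big(\delta(Z^{(k)})^2\,1_{\Omega_0}\big)\le4e^{-\gamma_2pk/\kappa_T}\,\delta(z)^2,$$

*where $\Omega_0$ does not depend on $k$ and $\Pr(\Omega_0)\ge1-2\delta(z)^2/R^2$.*

*Proof.* The scheme (21) is the stochastic iteration, with blocks $(z_e,a_e)$, of the nonexpansive operator

$$\tilde T(z,a)=\tfrac12(Tz,a)+\tfrac12\big((1-\beta)z+\beta a,\ (1-\beta)a+\beta z\big).$$

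Its fixed points are the pairs $(z^*,z^*)$ with $z^*\in\operatorname{fix}T$. With $s=\alpha p/2$ and $\sigma=s\beta$, its mean iteration reads

$$z_{k+1}=(1-s-\sigma)z_k+sTz_k+\sigma a_k,\qquad a_{k+1}=a_k+\sigma(z_k-a_k).$$

Let $\delta_k$ be the distance from $(z_k,a_k)$ to $\operatorname{fix}\tilde T$. Consider any starting pair with $\delta_0\le R$, and let $(z^*,z^*)$ be the fixed point nearest to it. Put $N=\lceil10/\sigma\rceil$ and

$$\Delta=\sigma\sum_{k<N}\|z_k-a_k\|^2,\qquad B=\sigma\sum_{k<N}\|z_k-a_k\|\le\sqrt{11\Delta}.$$

By (2), the scalar product of $(I-\tilde T)(z,a)$ with $(z-z^*,a-z^*)$ is at least $\frac12\|(I-\tilde T)(z,a)\|^2$. By direct expansion it is also at least $\frac\beta2\|z-a\|^2$. Expanding the squared distance to $(z^*,z^*)$ therefore gives

$$2(1-\alpha)\Delta\le\delta_0^2-\delta_N^2.\tag{22}$$

The map $z\mapsto(1-s-\sigma)z+sTz+\sigma a_0$ is a $(1-\sigma)$-contraction. Its fixed point $w$ satisfies $Fw=\beta(a_0-w)$ and $\|w-z^*\|\le\|a_0-z^*\|\le R$. Hence $\|z_0-w\|\le\sqrt2\,\delta_0$, and (20) gives $\delta(w)\le\|a_0-w\|$. Since $\|a_k-a_0\|\le B$ for $k\le N$, induction gives

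$$\|z_k-w\|\le(1-\sigma)^k\sqrt2\,\delta_0+B.$$

We average the inequality $\|a_0-w\|\le B+\|a_k-z_k\|+\|z_k-w\|$ over $k<N$. This yields $\|a_0-w\|\le2B+(B+\sqrt2\,\delta_0)/10$. Consequently

$$\delta_N\le\|z_N-w\|+\|a_N-w\|+\sqrt2\,\delta(w)\le0.35\,\delta_0+7.1B\le0.35\,\delta_0+24\sqrt\Delta.$$

If $\sqrt\Delta\le\delta_0/50$, then $\delta_N\le0.83\,\delta_0$. Otherwise we use (22). In both cases $\delta_N\le(1-\theta)\delta_0$ with $\theta=(1-\alpha)/2500$.

Finally, apply Lemma 3 to $\tilde T$, with $\omega_0=0$ and $R_0=R/\sqrt p$. The claim follows because $N\le22\kappa_T/(\alpha p)$ and the initial pair $(z,z)$ has squared distance $2\delta(z)^2$ from $\operatorname{fix}\tilde T$. ∎

## VII. Applications

### A. Smooth objective functions

Let $f$ be $\mu$-strongly convex with an $L_f$-Lipschitz gradient, so that $f^*$ is $1/L_f$-strongly convex. If $A$ is surjective with least singular value $\sigma_A$, then quadratic growth holds for every choice of cones, with $\nu=\sigma_A^2/(2L_f)$. By (12), stochastic GPDMM reduces its error bound by a factor $\epsilon$ in

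$$O\Big(\frac1p\sqrt{\frac{L_f}\mu}\,\frac{\|C\|}{\sigma_A}\log\frac1\epsilon\Big)$$

iterations. This includes second-order and semidefinite cones, and needs no complementarity assumption.

For feasible equality constraints surjectivity can be dropped, with $\sigma_A$ the least nonzero singular value. For consensus, $\|C\|^2$ is then the maximum degree and $\sigma_A^2$ is the algebraic connectivity of $G$. For feasible problems with polyhedral cones and arbitrary $A$, quadratic growth holds on sublevel sets of the dual [27]. This gives (11) with $\omega=0$ for every finite $R$.

### B. General conic and semidefinite programs

Quadratic growth can fail for semidefinite constraints. The parameter $\omega$ in Theorem 2 covers this case. Below, the penalty is constant during a run but depends on its planned length $k$, and $O_{\Pr}$ denotes a bound in probability.

**Proposition 2.** *Let $f$ be strongly convex and let $b$ lie in the relative interior of $A\operatorname{dom}f-K$. For a suitable penalty of order $k/\log k$, the last iterate of stochastic GPDMM satisfies*

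$$\|C(X^{(k)}-x^*)\|=O_{\Pr}(k^{-1}\log k).$$

*Suppose in addition that $D(\lambda)-D_{\min}\ge\zeta\operatorname{dist}(\lambda,\Lambda)^s$ for all $\lambda\in M$ within distance $1$ of $\Lambda$, where $\zeta>0$ and $s>2$. Then the bound improves to $O_{\Pr}\big((k^{-1}\log k)^{s/(s-2)}\big)$.*

*Proof.* The value function $\Phi(w)=\inf\{f(x)\mid Ax-b-w\in K\}$ is convex and bounded below. By hypothesis, it is bounded above near $0$ in the subspace $V$ spanned by its domain. The unlifted dual objective, including its cone constraint, is $\Phi^*(-\lambda)$. It is therefore invariant under $V^\perp$ and grows at least linearly on $V$. Hence $\Lambda\ne\emptyset$, and there are $\zeta,\omega>0$ such that $D-D_{\min}\ge\zeta\operatorname{dist}(\cdot,\Lambda)$ at all points of $M$ at distance at least $\omega$ from $\Lambda$. Thus (11) holds for every $\nu>0$, with this $\omega$ and $R=\zeta/\nu$.

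Under the additional hypothesis, convexity gives the linear bound beyond distance $1$. Then (11) holds for $\nu\le\zeta$, with $\omega=(\nu/\zeta)^{1/(s-2)}$ and $R=\zeta/\nu$.

Take $c=\gamma_1pk/(jL\log k)$, where $j$ is a large constant, and $\nu=1/(c^2L)$. For large $k$ we have $q=cL$, and the exponential in Theorem 2 equals $k^{-j}$. By (9), $\delta(z)=O(c)$, whereas $R$ is of order $c^2$. Hence $\Pr(\Omega_0)\to1$. For $j$ large enough, Theorem 2 gives $\delta(Z^{(k)})=O_{\Pr}(\omega)$. By (10), $\|C(X^{(k)}-x^*)\|=O_{\Pr}(\omega/c)$, which proves both claims. ∎

When the problem contains consensus constraints on a connected graph, $\|Cx\|\ge\|x\|$, so Proposition 2 bounds the primal error itself. It applies in particular to the semidefinite consensus problem simulated in [4].

## VIII. Conclusions

We have shown that random block updates with equal probabilities change the halving time of an averaged fixed-point iteration only by the unavoidable factor $1/p$ and a constant. This accounts for the agreement between the averaged synchronous and asynchronous experiments in [4]. For GPDMM with a strongly convex objective and quadratic dual growth, we obtained the optimal linear rate for arbitrary cones and update probabilities, without momentum, restarts or a clock.

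The constants have not been optimised and are very conservative, and the best penalty depends on the conditioning of the problem. The analysis assumes independence across iterations, so delayed messages and bursts of losses are not covered.
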